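\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\numberwithin{equation}{section}

\newcommand{\Fbar}{\overline{F}}
\newcommand{\Gbar}{\overline{G}}
\newcommand{\Hbar}{\overline{H}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\rmd}{\mathrm{d}}
\newcommand{\halmos}{\hfill$\Box$}

\title{A Short Proof of the Limit Theorem for the Largest Censored and
Uncensored Lifetimes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Maller and Resnick found the joint limit law of the largest censored and the
largest uncensored lifetime in an i.i.d.\ sample, when the lifetime and
censoring distributions are attracted to the Gumbel law and their hazard rates
have a limiting ratio $\kappa$. We obtain this law by integrating the hazard
condition in two ways and inserting the result in an exact product formula. The
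argument covers all $\kappa\ge0$ at once, needs weaker hypotheses, and uses no
regular variation, splitting of the sample or extremal processes. The last part
of their theorem, on a ratio statistic, is false as printed when $\kappa>0$. We
show this and prove a corrected version.
\end{abstract}

\section{Introduction}\label{intro}

When the longest observations in a survival study are censored, the
Kaplan--Meier curve ends in a flat piece, running from the largest uncensored
lifetime to the largest observation. A long flat piece suggests that some
individuals are cured, so one wants to know how long it can be through chance
alone. The main theorem of Maller and Resnick \cite[Theorem~1.1]{MR} answers this
for distributions in the Gumbel domain of attraction. The purpose of this paper
is to give a short and elementary proof.

\subsection{The Data Model}

Individual $i$ has a lifetime $T_i^*$ with cdf $F$ and a censoring time $U_i$
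with cdf $G$, all these variables being positive and independent. We see
$T_i=\min(T_i^*,U_i)$, and we see whether it is \emph{uncensored}
($T_i^*\le U_i$) or \emph{censored} ($T_i^*>U_i$). As in \cite[Section~2]{MR},
both distributions are proper and have infinite right endpoints.

Among $T_1,\dots,T_n$, let $M_u(n)$ be the largest uncensored value and $M_c(n)$
the largest censored value, an empty maximum being $0$. Put
$M(n)=M_u(n)\vee M_c(n)$. Write $\Lambda(x)=\exp\{-e^{-x}\}$ for the Gumbel cdf
and $D(\Lambda)$ for its domain of attraction. For $0\le\kappa<\infty$ set
\[
 \alpha=\frac1{1+\kappa},\qquad \beta=1-\alpha=\frac{\kappa}{1+\kappa},
\]
and let $Y_u,Y_c$ be independent with cdfs $\Lambda^\alpha,\Lambda^\beta$. They
are standard Gumbel variables shifted by $\log\alpha$ and $\log\beta$, with
$Y_c=-\infty$ when $\kappa=0$.

\begin{theorem}\label{main}
Let $F\in D(\Lambda)$, and let the ratio of the hazard rate of $G$ to that of $F$
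tend to $\kappa\in[0,\infty)$ (Condition A below). With $a(n)$ and $b(n)$ as in
\eqref{ab}, the following hold as $n\to\infty$.
\begin{enumerate}
\item In $[-\infty,\infty)^2$,
\begin{equation}\label{joint}
 \Bigl(\frac{M_u(n)-b(n)}{a(n)},\ \frac{M_c(n)-b(n)}{a(n)}\Bigr)
 \Rightarrow (Y_u,Y_c).
\end{equation}
If $\kappa=0$ and $F,G$ are von Mises distributions, then $M_c(n)$ can be given
its own norming and centering, under which the limit is a pair of independent
standard Gumbel variables.

\item With $L_1=Y_u$ and $L_2=Y_u\vee Y_c$,
\[
 \Bigl(\frac{M_u(n)-b(n)}{a(n)},\ \frac{M(n)-b(n)}{a(n)}\Bigr)
 \Rightarrow (L_1,L_2).
\]

\item We have $(M(n)-M_u(n))/a(n)\Rightarrow L:=L_2-L_1$, and
\begin{equation}\label{Llaw}
 P[L\le x]=\frac1{1+\kappa e^{-x}},\qquad x\ge0.
\end{equation}

\item We have
\begin{equation}\label{ratio}
 \frac{M(n)-M_u(n)}{M(n)-b(n)}\Rightarrow R:=\frac{L_2-L_1}{\max(L_1,L_2)}.
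\end{equation}
The law of $R$ depends only on $\kappa$. It has mass $\alpha$ at $0$, and
\begin{equation}\label{Rlaw}
\begin{aligned}
 P[R>x]&=\beta\int_0^1\exp\{-\beta v-\alpha v^{1-x}\}\,\rmd v, && x\ge0,\\
 P[R<x]&=\beta\int_1^\infty\exp\{-\beta v-\alpha v^{1-x}\}\,\rmd v, && x\le0.
\end{aligned}
\end{equation}
\end{enumerate}
\end{theorem}

Parts 1--3 contain Parts 1--3 of \cite[Theorem~1.1]{MR}, with the same constants.
The proof in \cite{MR} takes both $F$ and $G$ to be von Mises throughout. Here
that is needed only for the last sentence of Part~1, which goes beyond the
degenerate limit obtained for $\kappa=0$ in \cite[Section~6.2]{MR}.

Part 4 differs from the printed statement, which omits $b(n)$ from \eqref{ratio}
and gives another formula for the tail of $R$. Both of those assertions fail for
every $\kappa>0$; see Theorem~\ref{fail}.

Section~\ref{prelim} states the one tail estimate we need, Section~\ref{secratio}
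discusses the ratio, and Section~\ref{examples} has examples and a comparison
with earlier work. The proofs are in Sections~\ref{pftail}--\ref{pffail}.

\section{Notation and Preliminary Results}\label{prelim}

Write $\Fbar=1-F$ and $\Gbar=1-G$. Beyond some point $x_0\ge0$ the two
distributions are assumed to have positive hazard rates, denoted by $1/f$ and
$1/g$ as in \cite{MR}. Thus, for $t>x_0$,
\[
 \Fbar(t)=\Fbar(x_0)\exp\Bigl\{-\int_{x_0}^t\frac{\rmd y}{f(y)}\Bigr\},\qquad
 \Gbar(t)=\Gbar(x_0)\exp\Bigl\{-\int_{x_0}^t\frac{\rmd y}{g(y)}\Bigr\}.
\]
An observation has tail $\Hbar=\Fbar\,\Gbar$ and hazard rate $1/h:=1/f+1/g$. We
have $\Hbar=\Hbar_u+\Hbar_c$, where, for $t>x_0$,
\begin{align*}
 \Hbar_u(t)&:=P[T_1>t,\ T_1^*\le U_1]=\int_t^\infty\Gbar\,\rmd F
   =\int_t^\infty\frac{\Hbar(y)}{f(y)}\,\rmd y,\\
 \Hbar_c(t)&:=P[T_1>t,\ T_1^*>U_1]=\int_t^\infty\Fbar\,\rmd G
   =\int_t^\infty\frac{\Hbar(y)}{g(y)}\,\rmd y.
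\end{align*}

\noindent{\bf Condition A.} As $y\to\infty$, $f(y)/g(y)\to\kappa\in[0,\infty)$.
Since $f/h=1+f/g$, this is the same as
\begin{equation}\label{A}
 \frac1{f(y)}\sim\frac{\alpha}{h(y)},\qquad y\to\infty.
\end{equation}

\noindent{\it The Gumbel domain of attraction.} We use the hypothesis
$F\in D(\Lambda)$ in Gnedenko's standard equivalent form
\cite[Theorem~1.1.6]{HF}: for some positive function $\varphi$,
\begin{equation}\label{doa}
 \lim_{t\to\infty}\frac{\Fbar(t+x\varphi(t))}{\Fbar(t)}=e^{-x},\qquad x\in\R.
\end{equation}
The ratios are monotone in $x$ and the limit is continuous, so the convergence is
locally uniform. No other result of extreme value theory is used. We take $b(n)$
and $a(n)>0$ to be any sequences with
\begin{equation}\label{ab}
 n\Hbar(b(n))\to1,\qquad a(n)\sim\alpha\,\varphi(b(n)).
\end{equation}

\noindent{\it Von Mises distributions.} The cdf $F$ is \emph{von Mises} if $f$ is
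locally absolutely continuous with $f'(y)\to0$, and likewise for $G$. In that
case $f(t)=o(t)$ and $f(t+yf(t))/f(t)\to1$ locally uniformly in $y$. Hence
$\int_t^{t+xf(t)}\rmd y/f(y)\to x$, which is \eqref{doa} with $\varphi=f$. By
\eqref{A} we may then take $a(n)=h(b(n))$, the choice made in \cite[(6.1)]{MR}.

\begin{theorem}[Exceedances of each type]\label{tail}
Assume \eqref{A}, \eqref{doa} and \eqref{ab}. For each $x\in\R$ the levels
$t_n=b(n)+a(n)x$ tend to infinity, and
\[
 n\Hbar_u(t_n)\to\alpha e^{-x},\qquad n\Hbar_c(t_n)\to\beta e^{-x}.
\]
\end{theorem}

\section{The Ratio Without Centering}\label{secratio}

Part 4 of \cite[Theorem~1.1]{MR} asserts that $R_n:=(M(n)-M_u(n))/M(n)$ converges
in distribution to $R$, and that for $0<x<1$ the tail $P[R>x]$ equals
\begin{equation}\label{J}
 J(x):=\alpha(1-x)\int_0^\infty(1-e^{-\beta v})\,e^{-\alpha v^{1-x}}v^{-x}\,\rmd v;
\end{equation}
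see \cite[(6.16)]{MR}. The next theorem shows that both of our changes to this
statement are necessary.

\begin{theorem}\label{fail}
Make the assumptions of Theorem~\ref{main}.

(i) We have $a(n)/b(n)\to0$ and $(b(n)/a(n))R_n\Rightarrow L$. In particular
$R_n\to0$ in probability, so $R_n\Rightarrow R$ if and only if $\kappa=0$.

(ii) If $\kappa>0$, then $J(0+)<J(1-)$, so $J$ is not the tail of any
distribution.
\end{theorem}

When $\kappa=0$, both $R$ and $J$ vanish, and (i) gives Part 4 exactly as it is
printed in \cite{MR}.

\section{Examples and Applications}\label{examples}

\subsection{Two examples.}

{\it Exponential lifetimes and censoring.} Let $F$ and $G$ have rates $\lambda$
and $\mu$. Then $\kappa=\mu/\lambda$, and we can take $a(n)=1/(\lambda+\mu)$ and
$b(n)=a(n)\log n$. The length of the flat piece converges in distribution to
$L/(\lambda+\mu)$, while the largest observation grows logarithmically. So
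$R_n\log n\Rightarrow L$, and critical values for $R_n$ should be taken from
\eqref{Llaw}.

\medskip\noindent{\it An oscillating hazard rate.} Let $1/f(y)=2+\sin(y^2)$ and
$\Gbar=\Fbar^{\kappa}$ with $\kappa>0$. Neither distribution is von Mises, since
$f'$ is unbounded. But $\Fbar(t)\sim ce^{-2t}$ for some $c>0$, so
Theorem~\ref{main} applies with $\varphi=1/2$.

\subsection{Comments and related literature.}

The limits in Parts 1--3 and the variable $R$ are due to Maller and Resnick
\cite{MR}, and theirs is the only earlier proof known to us. It first shows that
$\Hbar$ is a von Mises tail. It then expresses $1/\Gbar$ as a regularly varying
function of $1/\Fbar$, by a theorem of de Haan when $\kappa>0$ and by a separate
inversion argument when $\kappa=0$, and applies Karamata's theorem. The two lines
\eqref{int1} and \eqref{int2} below replace these steps. On the probabilistic
side, \cite{MR} separates the two types of observation by the d\'ecoupage de
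L\'evy, uses functional convergence to a pair of extremal processes, and restores
the random subsample sizes by the law of large numbers and a random time change.
All of this is replaced by the identity \eqref{product}.

The ingredients of our proof have precedents. Identity \eqref{product} is the
usual formula for componentwise maxima, in the case where the two components are
never large together; that negligible joint exceedances give asymptotically
independent maxima is classical \cite{Sib}. The version for $(M_u(n),M(n))$ is in
Maller, Resnick and Shemehsavar \cite[Theorem~2.2]{MRS}. They reach it through a
splitting theorem, apply it to finite right endpoints, and refer to \cite{MR} for
the present case.

The quotient $h(y)/f(y)$ is the probability that an observation equal to $y$ is
uncensored. Einmahl, Fils-Villetard and Guillou \cite[(12)]{EFG} use this
function in estimating the extreme value index, and in the Gumbel case they
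assume that it has a positive limit, which is \eqref{A}. The law of $(L_1,L_2)$
also arises for maxima of complete and incomplete samples \cite{MP}. The chance
that $M(n)$ is censored was studied earlier in \cite{MZ}.

\section{Proof of Theorem~\ref{tail}}\label{pftail}

Since $\Hbar$ is positive everywhere, \eqref{ab} forces $b(n)\to\infty$. By
\eqref{ab} and the local uniformity in \eqref{doa},
$\Fbar(t_n)/\Fbar(b(n))\to e^{-\alpha x}$. In particular $\Fbar(t_n)\to0$, so
$t_n\to\infty$.

An asymptotic equivalence of positive functions may be integrated over intervals
that move off to infinity. Integrating \eqref{A} from $b(n)$ to $t_n$ gives
\begin{equation}\label{int1}
 \log\frac{\Hbar(b(n))}{\Hbar(t_n)}
 =\int_{b(n)}^{t_n}\frac{\rmd y}{h(y)}
 =\frac{1+o(1)}{\alpha}\,\log\frac{\Fbar(b(n))}{\Fbar(t_n)}\to x,
\end{equation}
so $n\Hbar(t_n)\to e^{-x}$. Multiplying \eqref{A} by $\Hbar(y)$ and integrating
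from $t_n$ to $\infty$ gives
\begin{equation}\label{int2}
 \Hbar_u(t_n)=\int_{t_n}^\infty\frac{\Hbar(y)}{f(y)}\,\rmd y
 \sim\alpha\int_{t_n}^\infty\frac{\Hbar(y)}{h(y)}\,\rmd y=\alpha\Hbar(t_n).
\end{equation}
Thus $n\Hbar_u(t_n)\to\alpha e^{-x}$, and $n\Hbar_c(t_n)\to\beta e^{-x}$ by
subtraction. \halmos

\section{Proof of Theorem~\ref{main}}\label{pfmain}

\subsection{Common norming, for all $\kappa\ge0$.}

Let $s,t>x_0$. An observation is uncensored and above $s$ with probability
$\Hbar_u(s)$, it is censored and above $t$ with probability $\Hbar_c(t)$, and it
cannot be both. The $n$ observations are independent, so
\begin{equation}\label{product}
 P[M_u(n)\le s,\ M_c(n)\le t]=\bigl(1-\Hbar_u(s)-\Hbar_c(t)\bigr)^n.
\end{equation}
Take $s=b(n)+a(n)x$ and $t=b(n)+a(n)y$, where $x,y\in\R$. By Theorem~\ref{tail}
the right side tends to
\[
 \exp\{-\alpha e^{-x}-\beta e^{-y}\}=P[Y_u\le x,\ Y_c\le y].
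\]
This proves \eqref{joint}.

The limits in Parts 2, 3 and 4 follow on applying to \eqref{joint} the maps that
send $(x,y)$ to
\[
 (x,\ x\vee y),\qquad (x\vee y)-x,\qquad \frac{(x\vee y)-x}{x\vee y}.
\]
Each is almost surely continuous at $(Y_u,Y_c)$, because $Y_u$ is finite and
$L_2$ has the continuous cdf $\Lambda^\alpha\Lambda^\beta=\Lambda$.

It remains to compute two laws. The variable $e^{-Y_u}$ is exponential with rate
$\alpha$. Conditioning on it, we get for $x\ge0$
\[
 P[L\le x]=P[Y_c\le Y_u+x]
 =\int_0^\infty e^{-\beta e^{-x}w}\,\alpha e^{-\alpha w}\,\rmd w
 =\frac{\alpha}{\alpha+\beta e^{-x}},
\]
which is \eqref{Llaw}. In particular $P[R=0]=P[L=0]=\alpha$, and this settles
\eqref{Rlaw} when $\kappa=0$.

Let $\kappa>0$. Then $R=(Y_c-Y_u)/Y_c$ when $Y_u<Y_c$, and $R=0$ otherwise. So, up
to null sets,
\begin{align*}
 \{R>x\}&=\{Y_c>0,\ Y_u<(1-x)Y_c\},\qquad x\ge0,\\
 \{R<x\}&=\{Y_c<0,\ Y_u<(1-x)Y_c\},\qquad x\le0.
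\end{align*}
The variable $V=e^{-Y_c}$ has density $\beta e^{-\beta v}$, and $Y_c>0$ exactly
when $V<1$. Given $V=v$, the event $\{Y_u<(1-x)Y_c\}$ has probability
$\exp\{-\alpha v^{1-x}\}$. Integration over $v$ gives \eqref{Rlaw}.

\subsection{Separate norming in the case $\kappa=0$.}

We now prove the additional last sentence of Part 1. Nothing else depends on it.
Let $\kappa=0$ and $f',g'\to0$. Since $h\le\min(f,g)$, we have
$h'=(h/f)^2f'+(h/g)^2g'\to0$, a fact also noted in \cite[Theorem~2.1]{MR}. Hence,
almost everywhere,
\[
 -\Bigl(\frac{h\Hbar}{g}\Bigr)'
 =\frac{\Hbar}{g}\Bigl(1-h'+\frac hg\,g'\Bigr)=(1+o(1))\,\frac{\Hbar}{g}.
\]
As $h\Hbar/g\le\Hbar\to0$, integration over $(t,\infty)$ gives
$h\Hbar/g\sim\Hbar_c$. Therefore
\begin{equation}\label{chaz}
 -(\log\Hbar_c)'=\frac{\Hbar}{g\Hbar_c}\sim\frac1h\sim\frac1f.
\end{equation}

On $(x_0,\infty)$ the function $\Hbar_c$ is positive and continuous, and it
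decreases to $0$. So for large $n$ we can choose $b_c(n)\to\infty$ with
$n\Hbar_c(b_c(n))=1$. Put $a_c(n)=f(b_c(n))$ and $r_n=b_c(n)+a_c(n)y$, where
$y\in\R$; then $r_n\to\infty$. Integrating \eqref{chaz} from $b_c(n)$ to $r_n$,
and using \eqref{doa} with $\varphi=f$, we get
\[
 -\log\bigl(n\Hbar_c(r_n)\bigr)
 =(1+o(1))\log\frac{\Fbar(b_c(n))}{\Fbar(r_n)}\to y.
\]
With $s=b(n)+a(n)x$ and $t=r_n$, the right side of \eqref{product} therefore
tends to $\Lambda(x)\Lambda(y)$. \halmos

\section{Proof of Theorem~\ref{fail}}\label{pffail}

(i) For each $K>0$, Theorem~\ref{tail} shows that $b(n)-Ka(n)>0$ for large $n$.
Hence $a(n)/b(n)\to0$, and Part 2 of Theorem~\ref{main} gives $M(n)/b(n)\to1$ in
probability. By Part 3 and Slutsky's lemma,
\[
 \frac{b(n)}{a(n)}\,R_n=\frac{b(n)}{M(n)}\cdot\frac{M(n)-M_u(n)}{a(n)}
 \Rightarrow L.
\]
So $R_n\to0$ in probability, whereas $P[R\ne0]=\kappa/(1+\kappa)$.

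\medskip\noindent
(ii) Integration by parts in \eqref{J} gives
\[
 J(x)=\beta\int_0^\infty\exp\{-\beta v-\alpha v^{1-x}\}\,\rmd v,\qquad 0<x<1.
\]
This is the first integral in \eqref{Rlaw}, taken over $(0,\infty)$ in place of
$(0,1)$. By dominated convergence, $J(0+)=\beta$ and
$J(1-)=e^{-\alpha}>1-\alpha=\beta$. \halmos

\begin{thebibliography}{9}

\bibitem{HF}
L.~de Haan and A.~Ferreira.
\newblock {\em Extreme Value Theory: An Introduction}.
\newblock Springer, New York, 2006.

\bibitem{EFG}
J.H.J. Einmahl, A.~Fils-Villetard, and A.~Guillou.
\newblock Statistics of extremes under random censoring.
\newblock {\em Bernoulli}, 14:207--227, 2008.

\bibitem{MR}
R.~Maller and S.~Resnick.
\newblock Extremes of censored and uncensored lifetimes in survival data.
\newblock arXiv:2002.11239, February 2020.
\newblock All numbering and all comments above refer to this version.

\bibitem{MRS}
R.~Maller, S.~Resnick, and S.~Shemehsavar.
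\newblock Splitting the sample at the largest uncensored observation.
\newblock {\em Bernoulli}, 28:2234--2259, 2022.
\newblock Cited from arXiv:2103.01337.

\bibitem{MZ}
R.A. Maller and S.~Zhou.
\newblock The probability that the largest observation is censored.
\newblock {\em Journal of Applied Probability}, 30:602--615, 1993.

\bibitem{MP}
P.~Mladenovi\'c and V.~Piterbarg.
\newblock On asymptotic distribution of maxima of complete and incomplete samples
  from stationary sequences.
\newblock {\em Stochastic Processes and their Applications}, 116:1977--1991, 2006.

\bibitem{Sib}
M.~Sibuya.
\newblock Bivariate extreme statistics, I.
\newblock {\em Annals of the Institute of Statistical Mathematics}, 11:195--210,
  1960.

\end{thebibliography}

\end{document}
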